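\documentclass{amsart}

\usepackage{amssymb,amsthm,enumitem}
\usepackage[round,comma]{natbib}
\usepackage[margin=1.3in]{geometry}

\newcommand{\model}{\mathcal{M}}
\newcommand{\SBIC}{\mathrm{sBIC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Pri}{\mathrm{Pr}_i}
\newcommand{\Df}{D_{\mathrm{far}}}
\newcommand{\Dn}{D_{\mathrm{near}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title[Latent class models with many items]{Bayes factors and the singular BIC for latent class models with many items}
\author{Claude}
\date{Autonomous unpublished manuscript}

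\begin{document}

\begin{abstract}
In latent class analysis with a Dirichlet$(\phi)$ prior on the class weights, the singular BIC of Drton and Plummer charges $(\phi/2)\log n$ for each surplus class. This penalty comes from a limit in which the number $r$ of items is fixed. We ask how large the sample has to be, relative to $r$, before the Bayes factor obeys it, and we determine the Bayes factor at generic distributions when $r$ grows. Under uniform priors a surplus class costs $\log n$, twice the asymptotic penalty, until $n$ reaches $e^{r/2}$. In this range we also find the leading constant, which jumps at an infinite sequence of explicit thresholds. Beyond it, an effective learning coefficient given by a variational formula decreases to $1/2$. For growing $\phi$ there are three phases, and the Rousseau--Mengersen threshold $\phi=r/2$ between emptying and merging of classes moves upwards when $n$ is a power of $r$ below the third.
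\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Information criteria in the tradition of \citet{Schwarz} replace the marginal likelihood by the leading terms of a large-sample expansion. In mixtures and other singular models, the coefficient of $\log n$ in this expansion is a learning coefficient that depends on the true distribution \citep{Watanabe}. The singular BIC of \citet{DP}, or $\SBIC$, turns such coefficients, or bounds on them, into a usable model score.

One application of $\SBIC$ is latent class analysis, in which $r$ binary items are independent given an unobserved class. With a symmetric Dirichlet$(\phi)$ prior on the class weights, the criterion penalizes each unnecessary class by $(\phi/2)\log n$. The number of items does not appear in this penalty, although the class brings $r+1$ parameters. In this paper we ask how large $n$ must be, relative to $r$, for the penalty to describe the Bayes factor, and what takes its place in smaller samples. The simplest case shows the form of the answer.

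\begin{example}
\label{ex:intro}
Let $B_{21}$ be the Bayes factor of two classes against one, with all priors uniform, so that $\phi=1$. Generate the data from one class whose item probabilities are drawn from the prior. For every data set, the $\SBIC$ approximation to $B_{21}$ is at least $1/(2\sqrt n)$. Now let $r\to\infty$ with $(\log n)/r\to\gamma>0$. Our results show that, in probability,
\[
nB_{21}\;\longrightarrow\;
\begin{cases}
2 & \text{if } \gamma<\gamma_1\approx0.307,\\
4 & \text{if } \gamma_1<\gamma<\gamma_2\approx0.335,\\
6 & \text{if } \gamma_2<\gamma<\gamma_3\approx0.355,
\end{cases}
\]
and so on, through thresholds $\gamma_m$ that increase to $1/2$. Only for $\gamma>1/2$ does the exponent of $n$ in $B_{21}$ start to move from $-1$ towards $-1/2$, and it does not arrive for any finite $\gamma$. For $r=30$ items, $e^{r/2}$ is more than three million.
\end{example}

The existing theory for overfitted mixtures keeps the dimension of the components fixed. \citet{RM} showed that surplus components lose their weight when $\phi$ is below half this dimension, and tend to merge with true components when it is above. Their prior mass calculation underlies the penalty used by \citet{DP}. \citet{YK} compare the phase transitions of exact and variational Bayes in Bernoulli mixtures. For small $\phi$, the variational approximation is known to charge $\phi\log n$ per surplus component \citep{WW,WY}. We find that with many items this larger charge is the correct one for exact Bayesian inference, over an exponentially long range of sample sizes. \citet{Nobile} decomposed the marginal likelihood of a mixture according to its empty components, which gives an elementary lower bound on the Bayes factor. The first step in Example~\ref{ex:intro} is the range in which that bound is sharp. At the other extreme, \citet{CCD} study Gaussian mixtures whose dimension grows at a fixed sample size. We know of no earlier determination of the Bayes factor for surplus classes when $n$ and $r$ grow together.

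Section~\ref{sec:background} reviews the models and the criterion. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:bounds} bounds Bayes factors by prior probabilities, and Section~\ref{sec:proofs} uses these bounds to prove the theorems. Implications and limitations are discussed in Section~\ref{sec:conclusion}.

\section{Background}
\label{sec:background}

For $p\in[0,1]^r$, let $f_p(y)=\prod_{l=1}^r p_l^{y_l}(1-p_l)^{1-y_l}$, $y\in\{0,1\}^r$. The model $\model_i$ with $i$ classes consists of the distributions
\[
P_\omega=\sum_{h=1}^i\alpha_hf_{p_h},\qquad \omega=(\alpha_h,p_h)_{h\le i}.
\]
Under the prior $\Pi_i$, the weights are Dirichlet$(\phi,\dots,\phi)$ and, independently, the item probabilities $p_{hl}$ are independent and uniform on $[0,1]$. For a sample $\mathbf Y_n=(Y_1,\dots,Y_n)$, the marginal likelihoods and Bayes factors are
\[
L(\model_i)=\int\prod_{t=1}^nP_\omega(Y_t)\,d\Pi_i(\omega),\qquad B_{ij}=\frac{L(\model_i)}{L(\model_j)}.
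\]

For fixed $r$, the learning coefficient of $\model_i$ at a generic distribution with $j\le i$ classes is at most
\[
\bar\lambda^\phi_{ij}=\tfrac12\big[jr+j-1+(i-j)\phi\big].
\]
Let $L'_{ij}$ be the maximum of the likelihood in $\model_i$, divided by $n^{\bar\lambda^\phi_{ij}}$. The criterion of \citet[Section 6.3]{DP} is $\overline{\SBIC}_\phi(\model_i)=\log x_i$, where $x_1,x_2,\dots$ is the positive solution of
\begin{equation}
\label{eq:sbic}
x_i\sum_{g\le i}x_g=\sum_{g\le i}L'_{ig}x_g .
\end{equation}
We need only one property of it.

\begin{proposition}
\label{prop:sbic}
For every sample and all $i>j$,
\[
\overline{\SBIC}_\phi(\model_i)-\overline{\SBIC}_\phi(\model_j)\ge-(i-j)\Big(\frac\phi2\log n+\log2\Big).
\]
\end{proposition}
\begin{proof}
The models are nested, so $L'_{i+1,g}\ge n^{-\phi/2}L'_{ig}$. With $S=\sum_{g\le i}x_g$, equation \eqref{eq:sbic} gives $x_{i+1}(S+x_{i+1})\ge n^{-\phi/2}x_iS$. Since $S\ge x_i$, the ratio $z=x_{i+1}/x_i$ satisfies $z(1+z)\ge n^{-\phi/2}$. Hence $z\ge n^{-\phi/2}/2$.
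\end{proof}

\section{The cost of a surplus class}
\label{sec:results}

\subsection{Setup and assumptions}

Fix $i>j\ge1$, and let $k=i-j$ be the number of surplus classes. We let $r\to\infty$, with $n$ and $\phi$ depending on $r$, and assume throughout:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For some constant $c_0>0$, we have $n\ge r^{1+c_0}$ and $c_0\le\phi\le r/c_0$.
\item\label{A2} The true parameter $\theta_0$ is drawn from $\Pi_j$. Given $\theta_0$, the observations are independent with distribution $P_{\theta_0}$.
\end{enumerate}
There is no upper bound on $n$. Assumption~\ref{A2} is our notion of a generic distribution in $\model_j$. A limit in probability under \ref{A2} holds for all true parameters outside sets of vanishing prior probability.

\subsection{Fixed hyperparameter}

Let $W=\{w\in[0,1]^j:\sum_gw_g\le1\}$. For $w\in W$ we always write $u=\sum_gw_g$ and $s=1+u$. For $p\in[0,1]$ and $q\in(0,1)^j$, put
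\begin{gather*}
z_w(p,q)=p^s\prod_{g=1}^jq_g^{-w_g}+(1-p)^s\prod_{g=1}^j(1-q_g)^{-w_g},\\
I_w(q)=-\log\int_0^1z_w(p,q)^{-\phi/s}\,dp,\qquad I(w)=\int_{(0,1)^j}I_w(q)\,dq .
\end{gather*}
With $\KL$ denoting Kullback--Leibler divergence, here between Bernoulli distributions,
\begin{equation}
\label{eq:z}
0\le\sum_gw_g\KL(p,q_g)\le\log z_w(p,q)\le\sum_gw_g\log\frac1{q_g(1-q_g)},
\end{equation}
where the middle inequality is Jensen's. Thus $I$ is finite, nonnegative and continuous, and $I(0)=0$.

\begin{definition}
The \emph{effective learning coefficient} of a surplus class is
\[
\lambda_\phi(\gamma)=\min_{w\in W}\Big\{\frac\phi s+\frac{I(w)}\gamma\Big\},\qquad0<\gamma<\infty,
\]
with $\lambda_\phi(0)=\phi$ and $\lambda_\phi(\infty)=\phi/2$. The \emph{critical rate} is $\gamma_*=\inf_{w\ne0}sI(w)/(\phi u)$.
\end{definition}

\begin{theorem}
\label{thm:fixed}
If $\phi$ is fixed and $(\log n)/r\to\gamma\in[0,\infty]$, then
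\[
\log B_{ij}=-\big(k\lambda_\phi(\gamma)+o_p(1)\big)\log n .
\]
\end{theorem}

\begin{proposition}
\label{prop:critical}
We have $0<\gamma_*\le1/2$. The coefficient $\lambda_\phi(\gamma)$ equals $\phi$ for $\gamma\le\gamma_*$, lies strictly between $\phi/2$ and $\phi$ for $\gamma_*<\gamma<\infty$, and tends to $\phi/2$ as $\gamma\to\infty$. If $\phi\le3/2$, then $\gamma_*=1/2$ for every $j$.
\end{proposition}
\begin{proof}
Let $w\neq0$ and $\bar q=\sum_gw_gq_g/u$. By \eqref{eq:z} and Pinsker's inequality, $\log z_w\ge2u(p-\bar q)^2$, which is at least $u/8$ on half of $[0,1]$. So $I(w)/u$ is bounded away from zero, and $\gamma_*>0$. For $w=(u,0,\dots,0)$, Jensen's inequality gives $sI(w)/(\phi u)\le\iint u^{-1}\log z_w$. As $u\to0$, this bound tends to $\iint\KL(p,q)\,dp\,dq=1/2$. The claims about $\lambda_\phi$ now follow from its definition.

Suppose $\phi\le3/2$. Write $z_w=Ap^s+A'(1-p)^s$ and substitute $p=e^x/(2\cosh x)$. The integral in $I_w(q)$ becomes a constant multiple of
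\[
(AA')^{-\phi/(2s)}\int_{\mathbb R}(\cosh x)^{\phi-2}\cosh\big(sx+\tfrac12\log(A/A')\big)^{-\phi/s}\,dx .
\]
The last integral is a convolution of two even unimodal functions, so it is largest when $A=A'$. The average of $\log(AA')$ over $q$ is $2u$. Hence
\[
I(w)\ge\frac{\phi u}s-\log\int_0^1\big(p^s+(1-p)^s\big)^{-\phi/s}dp
\ge\frac\phi s\Big(u+G(s)-\frac{\phi u^2(\log2)^2}{8s}\Big),
\]
where $G(t)=\int_0^1\log(p^t+(1-p)^t)\,dp$. The second step is Hoeffding's lemma for a variable with values in $[-u\log2,0]$. We have $G(1)=0$ and $G'(1)=-1/2$. With $\sigma$ the logistic density and $t\ge1$,
\[
G''(t)=\int x^2\sigma(tx)\sigma(x)\,dx\ge t^{-3}\int x^2\sigma(x)^2\,dx=\frac{\pi^2-6}{18t^3}>\frac1{5t^3}.
\]
Integrating twice gives $G(s)\ge-u/2+u^2/(10s)$. Since $\phi(\log2)^2/8<1/10$, we obtain $I(w)\ge\phi u/(2s)$, that is, $\gamma_*\ge1/2$.
\end{proof}

\begin{remark}
By Propositions~\ref{prop:sbic} and~\ref{prop:critical}, $\overline{\SBIC}_\phi$ overstates $B_{ij}$ by a positive power of $n$ whenever $\phi$ is fixed and $\log n=O(r)$. This is not due to its use of bounds on learning coefficients, because the actual cost of a class exceeds the upper bound.
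\end{remark}

Below the critical rate we can evaluate the Bayes factor itself. Let
\[
H_m=\log(m+1)+\frac1{m+1}\sum_{t=0}^m\log\binom mt,\qquad\gamma_m=1-\frac{H_m}m,\qquad m\ge1 .
\]
The number $H_m$ is the entropy of $m$ tosses of a coin with a uniformly distributed bias. Hence $\gamma_m$ increases from $\gamma_1=1-\log2$ to the limit $1/2$.

\begin{theorem}
\label{thm:stairs}
Let $\phi$ be fixed and $(\log n)/r\to\gamma\in[0,\gamma_*)\setminus\{\gamma_1,\gamma_2,\dots\}$. Let $m\ge0$ be the number of thresholds $\gamma_1,\gamma_2,\dots$ below $\gamma$. Then
\[
n^{k\phi}B_{ij}\;\longrightarrow\;\binom ij\frac{\Gamma(i\phi)}{\Gamma(j\phi)}\binom{m+\phi}m^k\qquad\text{in probability.}
\]
In $\model_i$, the posterior probability that exactly $k$ classes have at most $m$ members tends to one in probability. Under the posterior, the sizes of these classes are asymptotically independent, with probabilities proportional to $\binom{t+\phi-1}t$ for $t=0,\dots,m$.
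\end{theorem}

In particular, under uniform priors the size of a surplus class is asymptotically uniform on $\{0,\dots,m\}$.

\subsection{Growing hyperparameter}

On the basis of simulations, \citet{DP} recommend values of $\phi$ near $r/2$. The next theorem covers this choice.

\begin{theorem}
\label{thm:growing}
If $\phi\to\infty$, then $\log B_{ij}=-(k+o_p(1))\min\{T_1,T_2,T_3\}$, where
\[
T_1=\phi\log\frac n\phi,\qquad T_2=\frac\phi2\log\frac n\phi+\frac r2\log\phi,\qquad T_3=\frac r4\log(nr).
\]
\end{theorem}

The three terms are the costs of three ways to hide a class. It may have arbitrary item probabilities and a weight of about $\phi/n$. It may resemble a true class and have a weight of about $\sqrt{\phi/n}$. Or it may merge with a true class. When $\log n$ is very large, the minimum behaves like $\frac12\min\{\phi,r/2\}\log n$, in line with \citet{RM}. In smaller samples the first option can beat both of the others, and this moves their threshold.

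\begin{corollary}
\label{cor:threshold}
Suppose $(\log n)/\log r\to\beta\in(1,\infty)$ and $\phi/r\to x\in(0,\infty)$, and let
\[
x_*=\max\Big\{\frac12,\frac{\beta+1}{4(\beta-1)}\Big\}.
\]
If $x<x_*$, then for some $t>0$ the posterior probability in $\model_i$ that $k$ of the weights are below $n^{-t}$ is $1-o_p(1)$. If $x>x_*$, then for every $t>0$ the posterior probability that all weights exceed $n^{-t}$ is $1-o_p(1)$.
\end{corollary}

Thus the threshold is at $\phi\sim r/2$ if and only if $\beta\ge3$. For $n=r^2$ it is at $\phi\sim3r/4$.

\section{Bounds on Bayes factors}
\label{sec:bounds}

\subsection{Preliminaries}

Write a parameter of $\model_i$ as $\omega=(\theta,\xi)$. Here $\theta$ consists of the first $j$ classes with their weights renormalized, and $\xi=(\alpha_h,p_h)_{h>j}$ lists the surplus classes. Under $\Pi_i$ these two parts are independent, $\theta$ has distribution $\Pi_j$, and $\xi$ has a distribution $\nu$ with density
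\begin{equation}
\label{eq:nu}
e^{O(\phi)}\Big(1-\sum_{h>j}\alpha_h\Big)^{j\phi-1}\prod_{h>j}\alpha_h^{\phi-1}.
\end{equation}

Let $\Pri$ be the joint distribution of parameter, class labels and data in $\model_i$. For an event $\mathcal E$, let $L(\model_i;\mathcal E)$ be the $\Pri$-probability that $\mathcal E$ occurs and the data equal $\mathbf Y_n$. The posterior probability of $\mathcal E$ is then $L(\model_i;\mathcal E)/L(\model_i)$. By \ref{A2}, the sample has the positive probability mass function $L(\model_j)$. Therefore
\begin{equation}
\label{eq:mean}
\E\big[L(\model_i;\mathcal E)/L(\model_j)\big]=\Pri(\mathcal E),
\end{equation}
and the posterior probability of $\mathcal E$ is $O_p(1)\Pri(\mathcal E)/B_{ij}$. Let $N=(N_h)_{h>j}$ count the observations in the surplus classes. As in \citet{Nobile},
\begin{equation}
\label{eq:empty}
B_{ij}\ge\Pri(N=0)=\frac{\Gamma(i\phi)\Gamma(n+j\phi)}{\Gamma(j\phi)\Gamma(n+i\phi)}=e^{-kT_1+O(\phi)} .
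\end{equation}

The proofs use a small number $\kappa>0$ that is sent to zero at the end. We write $\delta$ for quantities that depend on $\kappa$ but not on $r$, and that tend to zero with $\kappa$. Constants $C$ may depend on $\kappa$, $i$, $c_0$ and other fixed quantities. All estimates are meant for large $r$.

For a parameter $\theta$ of $\model_j$ with item probabilities $q_{gl}$, let $R=R(\theta)$ be the set of items $l$ such that $q_{gl}\in[\kappa,1-\kappa]$ for all $g$. Write $|\cdot|_R$ for the Euclidean norm on these coordinates. We call $\theta$ \emph{good} if its weights are at least $\kappa$,
\[
|R|\ge(1-3j\kappa)r,\qquad\min_{g\ne g'}|q_g-q_{g'}|_R\ge\sqrt r/4,\qquad\prod_{l=1}^rq_{1l}(1-q_{1l})\ge e^{-3r},
\]
and, in case $\phi$ is fixed,
\begin{equation}
\label{eq:lln}
r(I(w)-\delta)\le\sum_{l\in R}I_w(q_{\cdot l})\le\sum_{l=1}^rI_w(q_{\cdot l})\le r(I(w)+\delta)\qquad\text{for all }w\in W.
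\end{equation}
The uniform law of large numbers applies to \eqref{eq:lln}, since \eqref{eq:z} supplies an integrable envelope. So $\theta_0$ is good with probability at least $1-\delta$, and we work on this event.

For a function $x\ge0$ and a positive mass function $P$, define
\[
\Psi(x;P)=\sum_y\min\{x(y),x(y)^2/P(y)\}.
\]
This is increasing in $x$, and $\Psi(x+x';P)\le4\Psi(x;P)+4\Psi(x';P)$. Separating the points with $x>P$ from the others shows that, for any set $E$,
\begin{equation}
\label{eq:psi}
\sum_{y\in E}x(y)\le\Psi(x;P)+P(E),\qquad\sum_yx(y)\le\Psi(x;P)+\Psi(x;P)^{1/2}.
\end{equation}
Also, $\Psi(|P'-P|;P)\le Cd_H(P,P')^2$, where $d_H(P,P')^2=\sum_y(\sqrt P-\sqrt{P'})^2$. Finally, Hoeffding's inequality gives
\begin{equation}
\label{eq:half}
f_q\{y:|y-p|\le|y-q|\}\le e^{-|p-q|^2/2}.
\end{equation}

\subsection{Lower bounds}

\begin{lemma}
\label{lem:lower}
Suppose that to each good $\theta$ we assign a random parameter $\omega$ of $\model_i$ with $n\KL(P_\theta,P_\omega)\le b$. Suppose also that, for $\theta\sim\Pi_j$, the distribution of $\omega$ on the event that $\theta$ is good is at most $e^a\,\Pi_i$. Then $\log B_{ij}\ge-a-O_p(1+b)$.
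\end{lemma}
\begin{proof}
Assign $\omega$ to $\theta_0$, independently of the data given $\theta_0$. Let $\Lambda=\prod_t(P_\omega/P_{\theta_0})(Y_t)$ if $\theta_0$ is good, and $\Lambda=0$ otherwise. The second hypothesis gives $B_{ij}\ge e^{-a}\E[\Lambda\,|\,\mathbf Y_n]$, and Markov's inequality gives $\Lambda\le O_p(1)\E[\Lambda\,|\,\mathbf Y_n]$. Given a good $\theta_0$, we have $\E\log\Lambda\ge-b$ and $\E(\log\Lambda)_+\le\E\Lambda\le1$. Hence $\E(\log\Lambda)_-\le b+1$.
\end{proof}

\begin{proposition}
\label{prop:lower}
The lower bounds on $\log B_{ij}$ in Theorems~\ref{thm:fixed} and~\ref{thm:growing} hold.
\end{proposition}
\begin{proof}
If the surplus weights sum to at most $1/2$, then
\begin{equation}
\label{eq:kl}
\KL(P_\theta,P_{(\theta,\xi)})\le\Psi\big(|P_{(\theta,\xi)}-P_\theta|;P_\theta\big)\le C\sum_{h>j}\Psi(\alpha_hf_{p_h};P_\theta).
\end{equation}
The first step uses $v-\log(1+v)\le\min\{|v|,v^2\}$ for $v\ge-1/2$. The second uses $\alpha_h^2\le4\Psi(\alpha_hf_{p_h};P_\theta)$, which follows from \eqref{eq:psi}. Moreover, $\min\{x,x^2/P\}\le x(x/P)^u$ and $P_\theta\ge\kappa\max_gf_{q_g}$, so
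\begin{equation}
\label{eq:chernoff}
\Psi(\alpha f_p;P_\theta)\le\kappa^{-1}\alpha^s\prod_{l=1}^rz_w(p_l,q_{\cdot l}),\qquad w\in W.
\end{equation}

Let $\phi$ and $w$ be fixed. Keep $\theta$, and draw $\xi$ from $\nu$ conditioned on $n\alpha_h^s\prod_lz_w(p_{hl},q_{\cdot l})\le1$ for all $h>j$. This forces $\alpha_h\le n^{-1/2}$. Integrating first over the weights and using \eqref{eq:lln}, we find that the condition has probability at least $C^{-1}(n^{-\phi/s}e^{-r(I(w)+\delta)})^k$. Lemma~\ref{lem:lower} applies with $b=C$. Optimizing over $w$ gives the bound for Theorem~\ref{thm:fixed}.

Now let $\phi\to\infty$. The bound with $T_1$ is \eqref{eq:empty}. For $T_2$, condition $\nu$ on
\[
\alpha_h\le(\phi/n)^{1/2}e^{-r/(2\phi)},\qquad|p_{hl}-q_{1l}|\le\phi^{-1/2}q_{1l}(1-q_{1l})
\]
for all $h>j$ and all $l$. This event has probability at least $e^{-kT_2-Cr}$. For $w=(1,0,\dots,0)$ the product in \eqref{eq:chernoff} is at most $e^{r/\phi}$, so we may take $b=C\phi$.

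For $T_3$, split the first class of $\theta$ into $k+1$ parts in Dirichlet$(\phi,\dots,\phi)$ proportions $\pi_0,\dots,\pi_k$. Put $\rho=(nr)^{-1/4}$ and $v_0=0$. For $1\le h\le k$, draw $v_{hl}$ uniformly between $\pm\rho q_{1l}(1-q_{1l})$. Give part $h$ the item probabilities $p'_h=q_1+v_h-\sum_{h'}\pi_{h'}v_{h'}$. The map $(q_1,v)\mapsto p'$ has Jacobian one, and the new weights have density at most $\kappa^{-k\phi}$ relative to their prior. So we may take $a=kr\log(1/\rho)+Cr=kT_3+Cr$.

It remains to bound the divergence. Let $F=\sum_h\pi_hf_{p'_h}$. Each item contributes to $f_{p'_h}/f_{q_1}$ a factor within $2\rho$ of one, and these factors have $\pi$-average one. By Jensen's inequality, $F\ge e^{-4r\rho^2}f_{q_1}\ge f_{q_1}/2$. Furthermore,
\[
\sum_y\frac{(F-f_{q_1})^2}{f_{q_1}}=\sum_{h,h'}\pi_h\pi_{h'}\prod_l\Big(1+\frac{(p'_{hl}-q_{1l})(p'_{h'l}-q_{1l})}{q_{1l}(1-q_{1l})}\Big)-1\le(r\rho^2)^2=\frac rn,
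\]
because the linear terms of the products cancel. Thus $\KL(f_{q_1},F)\le2r/n$, and by convexity we may take $b=2r$. Since $r+\phi=o(\min\{T_2,T_3\})$, the proof is complete.
\end{proof}

\subsection{Upper bounds}

Our first step is a standard bracketing argument; compare \citet{WS} and \citet{GGV}.

\begin{lemma}
\label{lem:conc}
Let $\varepsilon^2=C_1r(\log n)/n$ with $C_1$ large. The posterior probability in $\model_i$ of $\{\omega:d_H(P_\omega,P_{\theta_0})>\varepsilon\}$ is $o_p(1)$.
\end{lemma}
\begin{proof}
Round each $\alpha_h$, $p_{hl}$ and $1-p_{hl}$ up to a multiple of $n^{-2}$. This replaces $P_\omega$ by one of $n^{Cr}$ functions $\bar P\ge P_\omega$ with total mass at most $1+C/n$. If $d_H(P_\omega,P_{\theta_0})>\varepsilon$, then $d_H(\bar P,P_{\theta_0})^2\ge\varepsilon^2/2$, and $\prod_t(\bar P/P_{\theta_0})(Y_t)^{1/2}$ has mean at most $Ce^{-n\varepsilon^2/4}$. By a union bound, with probability tending to one, all such $\omega$ have likelihood at most $e^{-n\varepsilon^2/4}$ times that of $\theta_0$.

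On the other hand, the parameters $\theta=(1-n^{-2})\theta_0+n^{-2}\theta'$, with $\theta'$ arbitrary, have $\Pi_j$-mass at least $n^{-Cr}$ and satisfy $P_\theta\ge(1-n^{-2})^{r+1}P_{\theta_0}$. With \eqref{eq:empty}, this shows that $L(\model_i)$ is at least $n^{-Cr}$ times the likelihood of $\theta_0$.
\end{proof}

Let the \emph{tube} $\mathcal T$ be the set of $\omega$ such that $d_H(P_\omega,P_{\theta'})\le\varepsilon$ for some good $\theta'$. This set does not depend on $\theta_0$, so Lemma~\ref{lem:conc} and \eqref{eq:mean} give
\begin{equation}
\label{eq:tube}
B_{ij}\le O_p(1)\,\Pi_i(\mathcal T).
\end{equation}
To bound the right side, we describe the tube with constants that are free of $r$. In the rest of this subsection, all distributions are marginalized to the item set $R$ of the good parameter in question. This can only decrease $d_H$.

\begin{lemma}
\label{lem:one}
Let $q\in[\kappa,1-\kappa]^R$ and $v=\sum_ha_hf_{p_h}/f_q-a_0$, where $a_0\in\mathbb R$ and the sum has at most $i$ terms, with $a_h\ge0$ and $|p_h-q|_R\le K$. Take norms with respect to $f_q$. There are a constant $C=C(K,\kappa,i)$ and a set $J$ of $i$ items such that
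\[
\sum_ha_h|p_h-q|^2_{R\setminus J}\le C\|v\|_2,\qquad\|v\|_2\le C\|v\|_1 .
\]
\end{lemma}
\begin{proof}
Let $\chi_l=(y_l-q_l)/\sqrt{q_l(1-q_l)}$ and $\mu_{hl}=(p_{hl}-q_l)/\sqrt{q_l(1-q_l)}$, so that $f_{p_h}/f_q=\prod_l(1+\mu_{hl}\chi_l)$. The matrix $M=\sum_ha_h\mu_h\mu_h^\top$ is positive semidefinite of rank at most $i$. For $l\ne l'$, the entry $M_{ll'}$ is the coefficient of $\chi_l\chi_{l'}$ in the orthonormal expansion of $v$.

Let $J$ index the $i$ largest diagonal entries of $M$. Every principal submatrix of order $i+1$ is singular. Gershgorin's theorem, applied to $J\cup\{l\}$, therefore gives $M_{ll}\le i\|v\|_2$ for $l\notin J$. The trace $T$ of the block outside $J$ then satisfies
\[
T^2/i\le\sum_{l,l'\notin J}M_{ll'}^2\le2\|v\|_2^2+i\|v\|_2T .
\]
This proves the first claim.

Enlarge $J$ to $J'$ by adding all items with $|p_{hl}-q_l|>\kappa/2$ for some $h$. Then $|J'|\le C$. Condition on a value of $y_{J'}$, which has probability at least $\kappa^{|J'|}$, and let $x$ be the restriction of $y-q$ to the other items. Then $v=\sum_ha'_he^{b_h\cdot x}-a_0$, where $b_h$ is the vector of logit differences, $|b_h|\le C|p_h-q|_{R\setminus J}$, and $0\le a_h'\le Ca_h$. Linear forms in $x$ are sub-Gaussian. So $\sum_ha'_h(e^{b_h\cdot x}-1-b_h\cdot x)$ has conditional $L^4$ norm at most $C\sum_ha_h|b_h|^2\le C\|v\|_2$. The rest of $v$ is affine in $x$. Its conditional $L^2$ norm is at most $C\|v\|_2$, and its $L^4$ and $L^2$ norms are comparable because the $x_l$ have variance at least $\kappa/2$. Hence $\|v\|_4\le C\|v\|_2$. The second claim follows from $\|v\|_2^3\le\|v\|_1\|v\|_4^2$.
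\end{proof}

\begin{lemma}
\label{lem:geometry}
There is a constant $K$ with the following property. Let $\theta'$ be good, with classes $q_1,\dots,q_j$, and let $d_H(P_\omega,P_{\theta'})\le\varepsilon$. Then the classes of $\omega$ can be labeled so that $\alpha_g\ge\kappa/(2i)$ and $|p_g-q_g|_R\le K$ for $g\le j$, and each surplus class $(\alpha,p)$ satisfies either $\Psi(\alpha f_p;P_{\theta'})\le C\varepsilon^2$ or
\begin{equation}
\label{eq:near}
|p-p_g|_R\le2K\quad\text{and}\quad\alpha|p-p_g|^2_{R\setminus J}\le C\varepsilon
\end{equation}
for some $g\le j$ and some set $J$ of $i$ items.
\end{lemma}
\begin{proof}
We have $\sum_y|P_\omega-P_{\theta'}|\le2\varepsilon\to0$. Choose $K_1$ with $(i+1)e^{-K_1^2/2}\le\kappa/2$. Each $q_g$ has some $p_h$ within distance $K_1$. Otherwise, by \eqref{eq:half}, the points closer to $q_g$ than to every $p_h$ would have at least $\kappa/2$ more probability under $P_{\theta'}$ than under $P_\omega$.

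Choose $K_1<\dots<K_{i+2}=K$ so that $\zeta_t=2ie^{-K_{t+1}^2/2}$ satisfies $4\sqrt{\zeta_t}\le1/C(K_t)$, where $C(K_t)\ge1$ comes from Lemma~\ref{lem:one}. One of the intervals $(K_t,K_{t+1}]$ contains none of the $i$ distances $\min_g|p_h-q_g|_R$. Call $h$ near $g$ if $|p_h-q_g|_R\le K_t$, and far if it is near no $g$. As the $q_g$ are $\sqrt r/4$ apart, no $h$ is near two of them. Thus
\[
P_\omega-P_{\theta'}=\sum_{g\le j}v_gf_{q_g}+x,\qquad x=\sum_{h\text{ far}}\alpha_hf_{p_h},
\]
where $v_g$ has the form in Lemma~\ref{lem:one} and collects the classes near $g$.

Let $E_g$ be the set of points strictly closer to $q_g$ than to every other $q_{g'}$ and every far $p_h$. Let $E_0$ be the complement of their union. By \eqref{eq:half}, $f_{q_g}(E_g^c)\le\zeta_t$, and $f_{p_h}(E_0^c)\le\zeta_t$ for far $h$. By Cauchy--Schwarz, the mass of $|v_g|f_{q_g}$ outside $E_g$ is at most $\sqrt{\zeta_t}\|v_g\|_2$. Applying the triangle inequality on each of $E_0,\dots,E_j$ gives
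\[
2\varepsilon\ge\sum_g\big(\|v_g\|_1-2\sqrt{\zeta_t}\|v_g\|_2\big)+(1-2\zeta_t)\sum_yx(y)\ge\frac1{2C(K_t)}\sum_g\|v_g\|_2 .
\]
Hence $\Psi(|v_g|f_{q_g};P_{\theta'})\le\|v_g\|_2^2/\kappa\le C\varepsilon^2$. Since $x\le|P_\omega-P_{\theta'}|+\sum_g|v_g|f_{q_g}$, we get $\Psi(x;P_{\theta'})\le C\varepsilon^2$. This settles the far classes.

The classes near $g$ have total weight at least $\kappa-C\varepsilon$. Give the heaviest of them the label $g$. For any other, $\alpha|p-p_g|^2_{R\setminus J}\le2\alpha|p-q_g|^2_{R\setminus J}+2\alpha_g|p_g-q_g|^2_{R\setminus J}$, and \eqref{eq:near} follows from Lemma~\ref{lem:one}.
\end{proof}

We next remove the dependence on the particular parameter $\theta'$. Fix $R$ and the part $\theta$ of a labeled $\omega$. Any two parameters $\theta',\theta^*$ that can accompany them in Lemma~\ref{lem:geometry} satisfy $|q'_g-q^*_g|_R\le2K$ for all $g$. Under $f_{q'_g}$, the variable $\log(f_{q'_g}/f_{q^*_g})$ is then sub-Gaussian with bounded mean and scale. So for $t=C\sqrt{\log n}$, the set $E=\{P_{\theta'}>\kappa^{-1}e^tP_{\theta^*}\}$ has
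\[
P_{\theta'}(E)\le\sum_gf_{q'_g}\{f_{q'_g}>e^tf_{q^*_g}\}\le1/n .
\]
With \eqref{eq:psi}, this gives $\Psi(x;P_{\theta^*})\le Ce^t\Psi(x;P_{\theta'})+1/n$ for all $x\ge0$. We may therefore fix one good $\theta^*$ for each pair $(R,\theta)$ that occurs. Every surplus class then lies in $D=\Df\cup\Dn$, where $\Dn$ is defined by \eqref{eq:near} and
\[
\Df=\{(\alpha,p):\Psi(\alpha f_p;P_{\theta^*})\le\eta\},\qquad\eta=\frac rn\,e^{C\sqrt{\log n}}\to0 .
\]
Let $\mu$ be the measure $\alpha^{\phi-1}d\alpha\,dp$ on $[0,1]\times[0,1]^r$, and put $d=|R|-i$.

\begin{proposition}
\label{prop:tube}
For each $(R,\theta)$, let $D'$ be a subset of $D$. The parameters in $\mathcal T$ that have a labeling as in Lemma~\ref{lem:geometry} with a surplus class in $D'$ have prior mass at most
\[
e^{\delta r+C\phi}\sup_{R,\theta}\mu(D')\mu(D)^{k-1}.
\]
In particular, $\Pi_i(\mathcal T)\le e^{\delta r+C\phi}\sup\mu(D)^k$. Moreover, $\alpha\le2\sqrt\eta$ on $\Df$, and
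\begin{align}
\label{eq:far-mass}
\mu(\Df)&\le C(4\eta)^\phi+C(4\eta)^{\phi/2}\min\Big\{1,\frac{C\log n}r\Big\}^{|R|/2},\\
\label{eq:near-mass}
\mu(\Dn)&\le C^rr^{-d/2}\int_0^1\min\Big\{1,\frac\varepsilon\alpha\Big\}^{d/2}\alpha^{\phi-1}d\alpha\le C^rr^{-d/2}\varepsilon^{\min\{\phi,d/2\}}\log n .
\end{align}
\end{proposition}
\begin{proof}
There are $i!$ labelings and at most $e^{\delta r}$ sets $R$. The first $j$ weights are at least $\kappa/(2i)$, so by \eqref{eq:nu} we may bound $\nu$ by $e^{C\phi}\mu^{\otimes k}$. Integrating over $\xi$ and then over $\theta$ gives the first claim.

On $\Df$, \eqref{eq:psi} gives $\alpha\le2\sqrt\eta$. If $|p-q_g^*|_R^2\ge2\log n$ for all $g$, then \eqref{eq:half} provides a set $E$ with $f_p(E)\ge1/2$ and $P_{\theta^*}(E)\le1/n$. In that case \eqref{eq:psi} gives $\alpha\le4\eta$. Both \eqref{eq:far-mass} and \eqref{eq:near-mass} now follow because a ball of radius $t$ in $\mathbb R^b$ has volume at most $(2\pi et^2/b)^{b/2}$, and there are at most $jr^i$ choices of $(g,J)$.
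\end{proof}

For fixed $\phi$ we need a sharper bound on $\mu(\Df)$. It comes from the following converse to \eqref{eq:chernoff}, proved by exponential tilting. Calculations of this kind are familiar from the detection of sparse mixtures \citep{Ingster,DJ,CW}.

\begin{lemma}
\label{lem:tilt}
Let $\theta^*$ be good and $Z_w(p)=\prod_{l\in R}z_w(p_l,q^*_{\cdot l})$. Then $w\mapsto\log Z_w(p)$ is Lipschitz with constant $Cr$, and for all $\alpha>0$ and all $p$,
\[
\Psi(\alpha f_p;P_{\theta^*})\ge e^{-C\sqrt r}\min_{w\in W}\alpha^sZ_w(p).
\]
\end{lemma}
\begin{proof}
On the support of $f_p$, let $S_0=0$ and $S_g=\log(\alpha f_p/f_{q^*_g})$. Then $\alpha^sZ_w=\sum_y\alpha f_p\exp(\sum_gw_gS_g)$. Normalizing the summands defines a product distribution $Q_w$. Since $z_w\ge1$, its item marginals are at most $1/\kappa$ times those of $f_p$. As $x\log^2x$ is bounded on $[0,1]$, each item contributes a term with bounded second moment to $\log(f_p/f_{q_g^*})$. Hence $S_g$ has variance at most $Cr$, and $\partial\log Z_w/\partial w_g=\E_{Q_w}\log(f_p/f_{q^*_g})$ is $O(r)$.

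Let $w$ attain the minimum. Differentiating towards the vertices of $W$ shows that $\sum_gw_g\E_{Q_w}S_g\le\min_{0\le g\le j}\E_{Q_w}S_g$. Because $P_{\theta^*}\le\max_gf_{q^*_g}$,
\[
\Psi(\alpha f_p;P_{\theta^*})\ge\alpha^sZ_w\,\E_{Q_w}\exp\Big(\min_{0\le g\le j}S_g-\sum_gw_gS_g\Big).
\]
The exponent has mean at least $-C\sqrt r$, and Jensen's inequality completes the proof.
\end{proof}

\section{Large-sample behavior}
\label{sec:proofs}

\subsection{Small classes}

The thresholds $\gamma_m$ decide whether a class with $m$ members can be detected in the sample. Let $U_m(y_1,\dots,y_m)=\int\prod_tf_p(y_t)\,dp$ be the joint distribution of its members. Suppose $(y_1,\dots,y_m)\sim U_m$, and $q$ is independent and uniform on $[0,1]^r$. Then
\begin{equation}
\label{eq:polya}
\log U_m(y_1,\dots,y_m)-\sum_{t=1}^m\log f_q(y_t)
\end{equation}
is a sum of $r$ independent and identically distributed terms with mean $m-H_m=m\gamma_m$.

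\begin{lemma}
\label{lem:detect}
Suppose $(\log n)/r\to\gamma<\gamma_{m+1}$. There are a constant $c>0$, not depending on $\kappa$, and an event $\mathcal E$, determined by the data and the set $\{p_1,\dots,p_j\}$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item With probability tending to one, $\mathbf Y_n$ is such that $\mathcal E$ holds whenever each $p_g$ is within $\ell_1$ distance $cr$ of the $g$th class of $\theta_0$.
\item Under $\Pri$, given any weights and class labels with $\max_hN_h>m$, the probability of $\mathcal E$ is at most $Ce^{-cr}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $a=m+1$, and choose $\tau,\rho>0$ with $\gamma+4\tau<-H_a/a-\int_0^1\log(x+\rho)\,dx$. Obtain $f_p^+$ from $f_p$ by adding $\rho$ to each of its $r$ factors. Let $\mathcal E$ be the event that every $a$ of the observations satisfy
\[
U_a(y_1,\dots,y_a)\le e^{a(\gamma+3\tau)r}\prod_{t=1}^a\max_{g\le j}f^+_{p_g}(y_t).
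\]
By Markov's inequality and a union bound over $n^a$ tuples, with probability tending to one, every tuple satisfies $U_a\le e^{a(\gamma+2\tau)r}\prod_tP_{\theta_0}(y_t)$. If $p$ and $q$ are within $\ell_1$ distance $\tau\rho r$, then $f_q\le e^{\tau r}f_p^+$. This proves (i).

For (ii), take $a$ members of one surplus class. They have distribution $U_a$ and are independent of $p_1,\dots,p_j$. For each of the $j^a$ choices of $g_1,\dots,g_a$, the variable $\log U_a-\sum_t\log f^+_{p_{g_t}}(y_t)$ is a sum of $r$ bounded independent terms with mean above $a(\gamma+4\tau)$. Apply Hoeffding's inequality.
\end{proof}

When Lemma~\ref{lem:geometry} is applied with $\theta'=\theta_0$, the first $j$ classes are within $\ell_1$ distance $K\sqrt r+3j\kappa r$ of the true ones. So they meet the condition in (i) once $\kappa$ is small.

The converse uses a truncated second moment, as in arguments for planted subgraphs.

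\begin{lemma}
\label{lem:hide}
Suppose $(\log n)/r\to\gamma$, and either $m=0$ or $\gamma>\gamma_m$. Given any value of $N$ in $\{0,\dots,m\}^k$, the distribution of the data under $\Pri$ is within total variation distance $o(1)$ of $L(\model_j)$.
\end{lemma}
\begin{proof}
Consider the Markov kernel that overwrites $a$ randomly placed observations with a draw from $U_a$. The conditional distribution in question arises from $L(\model_j)$ by applying these kernels for $a=N_{j+1},\dots,N_i$, except for a collision of positions, which has probability $O(1/n)$. Kernels contract total variation, so it suffices to treat a single kernel with $1\le a\le m$.

Given $\theta$, the likelihood ratio of the altered sample to the original is the average of $U_a/\prod_tP_\theta(y_t)$ over all $a$-subsets of the sample. Fix $0<\tau<\gamma-\gamma_m$. Call a tuple typical if each of its subtuples, of any size $b\ge1$, satisfies $U_b\le(ne^{-\tau r})^b\prod_tP_\theta(y_t)$. By the law of large numbers for \eqref{eq:polya}, and since $P_\theta\ge\alpha_1f_{q_1}$, the $U_a$-probability of a typical tuple tends to one in $\Pi_j$-probability. This probability is the mean of the average when only typical tuples are retained.

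The retained terms for two disjoint subsets are independent. If two subsets share $b\ge1$ positions, summing out the others bounds the expected product of their terms by $(ne^{-\tau r})^b$. Such pairs form a fraction $O(n^{-b})$ of all pairs. So the truncated average has variance $O(e^{-\tau r})$ and tends to one in $L^1$. The likelihood ratio dominates it and has mean one. It therefore also tends to one in $L^1$.
\end{proof}

\subsection{Fixed hyperparameter}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By Proposition~\ref{prop:lower}, only the upper bound remains. The case $\gamma=0$ follows from Theorem~\ref{thm:stairs}, proved below. If $\gamma=\infty$, then \eqref{eq:far-mass} and \eqref{eq:near-mass} give $\mu(D)\le n^{-\phi/2+o(1)}$, and we conclude by \eqref{eq:tube} and Proposition~\ref{prop:tube}.

Let $0<\gamma<\infty$. By \eqref{eq:near-mass}, $\mu(\Dn)$ decays faster than any exponential in $r$. By Lemma~\ref{lem:tilt}, each $(\alpha,p)\in\Df$ satisfies
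\begin{equation}
\label{eq:alpha}
\alpha\le e^{o(r)}\big(nZ_w(p)\big)^{-1/s}
\end{equation}
for some $w$. By the Lipschitz bound, we may take $w$ on a grid of mesh $1/r$, which has $O(r^j)$ points. For a given $w$, the pairs satisfying \eqref{eq:alpha} have $\mu$-measure at most
\begin{equation}
\label{eq:w-mass}
e^{o(r)}n^{-\phi/s}\int Z_w(p)^{-\phi/s}dp\le\exp\Big\{-r\Big(\frac{\phi\gamma}s+I(w)-\delta\Big)\Big\},
\end{equation}
by \eqref{eq:lln}. Hence $\mu(D)\le\exp\{-r(\gamma\lambda_\phi(\gamma)-\delta)\}$. Apply \eqref{eq:tube} and Proposition~\ref{prop:tube}, and let $\kappa\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stairs}]
Take $c$ and $\mathcal E$ from Lemma~\ref{lem:detect}. Put $t=c/(2k\phi)$ and $\bar\alpha=\min\{2\sqrt\eta,e^{tr}/n\}$, so that $\bar\alpha\to0$ and $n\bar\alpha\to\infty$.

We first discard surplus classes in $D'=\Dn\cup(\Df\cap\{\alpha>e^{tr}/n\})$. The measure of $\Dn$ decays faster than any exponential in $r$, and the second set is empty if $\gamma=0$. If $\gamma>0$, then on the second set \eqref{eq:alpha} and $Z_w\ge1$ force $\gamma u/s\ge t/2$. For such $w$, the definition of $\gamma_*$ gives
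\[
\frac{\phi\gamma}s+I(w)\ge\phi\gamma+(\gamma_*-\gamma)\frac{\phi u}s\ge\phi\gamma+(\gamma_*-\gamma)\frac{\phi t}{2\gamma}.
\]
The last term is positive and does not depend on $\kappa$. For small $\kappa$, Proposition~\ref{prop:tube} and \eqref{eq:w-mass} thus show that the parameters with a surplus class in $D'$ have prior mass $o(n^{-k\phi})$. By \eqref{eq:mean} and \eqref{eq:empty}, their posterior probability is $o_p(1)$.

Let $\mathcal A$ be the event that the first $j$ weights exceed $\bar\alpha$ and the other $k$ do not. Its $\binom ij$ images under relabeling are disjoint and have equal posterior probability. By the preceding paragraph and Lemmas~\ref{lem:conc}, \ref{lem:geometry} and~\ref{lem:detect}(i), both $\mathcal A$ and $\mathcal A\cap\mathcal E$ have posterior probability $\binom ij^{-1}+o_p(1)$. Consequently,
\begin{equation}
\label{eq:split}
\frac{1+o_p(1)}{\binom ij}B_{ij}
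=\frac{L(\model_i;\mathcal A\cap\{\max_hN_h\le m\})}{L(\model_j)}
+\frac{L(\model_i;\mathcal A\cap\mathcal E\cap\{\max_hN_h>m\})}{L(\model_j)} .
\end{equation}
By \eqref{eq:mean} and Lemma~\ref{lem:detect}(ii), the last term has mean at most $C\bar\alpha^{k\phi}e^{-cr}=o(n^{-k\phi})$.

Fix $a\in\{0,\dots,m\}^k$. The Dirichlet-multinomial formula gives
\[
\Pri(N=a)\sim n^{-k\phi}\frac{\Gamma(i\phi)}{\Gamma(j\phi)}\prod_h\binom{a_h+\phi-1}{a_h}.
\]
Given $N=a$, the surplus weights are $O_p(1/n)$ and $\theta$ still has distribution $\Pi_j$. So with conditional probability tending to one, $\mathcal A$ holds and each of the first $j$ classes has more than $m$ members. By \eqref{eq:mean} and Lemma~\ref{lem:hide},
\[
\frac{L(\model_i;\mathcal A\cap\{N=a\})}{L(\model_j)}=(1+o_p(1))\Pri(N=a),
\]
and this remains true if we add the condition on the first $j$ class sizes. Substituting in \eqref{eq:split} and using $\sum_{b=0}^m\binom{b+\phi-1}b=\binom{m+\phi}m$ gives the limit of $n^{k\phi}B_{ij}$. The individual terms give the posterior distribution of the class sizes.
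\end{proof}

\subsection{Growing hyperparameter}

\begin{proof}[Proof of Theorem~\ref{thm:growing}]
Again only the upper bound remains. Let $c$ be the constant of Lemma~\ref{lem:detect} for $m=0$ and $\gamma=0$. By passing to subsequences, we may treat two cases separately.

Suppose $\phi\log n\le cr/(2k)$. Then $\log n=o(r)$. By Lemmas~\ref{lem:conc}, \ref{lem:geometry} and~\ref{lem:detect}(i) and symmetry, $\mathcal E$ has posterior probability at least $1/i!-o_p(1)$. Thus \eqref{eq:mean} and Lemma~\ref{lem:detect}(ii) give $B_{ij}\le O_p(1)(\Pri(N=0)+e^{-cr})$. The first term dominates by \eqref{eq:empty}, so $\log B_{ij}\le-kT_1+O_p(\phi)$.

Suppose instead that $\phi\log n>cr/(2k)$. Then $\eta=(\phi/n)n^{o(1)}$ and $\varepsilon^2=(r/n)n^{o(1)}$. By \ref{A1}, both $\log(n/\phi)$ and $\log(n/r)$ are of order $\log n$. It follows that $T=\min\{T_1,T_2,T_3\}$ satisfies $r=O(T)$ and $\phi=o(T)$.

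The first term in \eqref{eq:far-mass} is $e^{-(1-o(1))T_1}$. For the second, write
\[
\log\frac r{C\log n}=\log\phi-\log\frac{C\phi\log n}r .
\]
Since $\phi\to\infty$, we have $r\log(C\phi(\log n)/r)=o(\phi\log n+r\log\phi)$. So the second term is at most $e^{-(1-\delta)T_2}$. Next, \eqref{eq:near-mass} gives
\[
-\log\mu(\Dn)\ge(1-o(1))\Big(\frac d2\log r+\frac12\min\Big\{\phi,\frac d2\Big\}\log\frac nr\Big).
\]
If $\phi\ge d/2$, the last factor equals $(d/r)T_3$. If $\phi<d/2$, it exceeds $(d/2)\log\phi+(\phi/2)\log(n/\phi)\ge(d/r)T_2$, because $(d-\phi)\log(r/\phi)\ge0$. Altogether $\mu(D)\le e^{-(1-\delta)T}$. Apply \eqref{eq:tube} and Proposition~\ref{prop:tube}, and let $\kappa\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
After division by $r\log r$, the costs $T_1,T_2,T_3$ converge to $x(\beta-1)$, $(x(\beta-1)+1)/2$ and $(\beta+1)/4$. The third limit is strictly the smallest if $x>x_*$, and it strictly exceeds the minimum if $x<x_*$. By \eqref{eq:mean}, Proposition~\ref{prop:tube} and Theorem~\ref{thm:growing} with its proof, surplus classes in a set $D'\subseteq D$ have posterior probability $o_p(1)$ if $\mu(D')\le e^{-(1+\tau)T}$ for a constant $\tau>0$ and all small $\kappa$.

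If $x<x_*$, take $D'=D\cap\{\alpha\ge n^{-t}\}$. For small $t$, this set misses $\Df$. Restricting the integral in \eqref{eq:near-mass} gives $\mu(D')\le C^r(\varepsilon n^t/r)^{d/2}\le e^{-(1-\delta-2t)T_3}$, which suffices.

If $x>x_*$, take $D'=D\cap\{\alpha\le n^{-t}\}$. Its intersection with $\Df$ has measure at most $e^{-(1-\delta)\min\{T_1,T_2\}}$. Its intersection with $\Dn$ has measure at most $e^{-(1-\delta)T_3}n^{-t(\phi-r/2)}$. Both bounds suffice, since $x>1/2$. The first $j$ weights are at least $\kappa/(2i)$ by Lemma~\ref{lem:geometry}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have determined the leading behavior of the Bayes factor for surplus latent classes at all sample sizes from $r^{1+c_0}$ upwards. For a fixed Dirichlet hyperparameter, the penalty $(\phi/2)\log n$ is correct to first order precisely when $\log n$ is large compared with the number of items.

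\subsection*{\rm\em Consequences for information criteria}

The penalty $(\phi/2)\log n$ presumes that a surplus class with typical item probabilities can carry a weight of order $n^{-1/2}$ without being noticed. With many items, a bounded number of its members already reveal it. Its weight must then be of order $1/n$, which doubles the penalty. \citet{DP} observed heavy overselection by $\overline{\SBIC}_1$ in latent class analysis. Our results show that such behavior need not be shared by the Bayesian procedure that the criterion approximates. Under \ref{A1} and \ref{A2}, the Bayes factor with uniform priors always tends to zero. In the range of Theorem~\ref{thm:stairs}, it is asymptotically a function of $(n,r,i,j,\phi)$ alone, and the improved fit of the larger model does not enter.

\subsection*{\rm\em Generic distributions}

Assumption~\ref{A2} lets us compare two integrals over a growing number of parameters without approximating either of them. It also limits the results. The constants $\gamma_m$ and $\gamma_*$ are averages over uniformly distributed item probabilities, and we make no claim for every individual true distribution.

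\subsection*{\rm\em What remains open}

We have not treated the transition windows around the thresholds $\gamma_m$. For $\gamma\ge\gamma_*$, and for growing $\phi$, we have found only the leading term of $\log B_{ij}$. All results are limits as $r\to\infty$, and their accuracy for questionnaires of moderate length remains to be studied numerically.

\begin{thebibliography}{99}

\bibitem[Cai and Wu(2014)]{CW}
Cai, T.~T. and Wu, Y. (2014) Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory}, \textbf{60}, 2217--2232.

\bibitem[Chandra et~al.(2023)]{CCD}
Chandra, N.~K., Canale, A. and Dunson, D.~B. (2023) Escaping the curse of dimensionality in Bayesian model-based clustering. \emph{J. Mach. Learn. Res.}, \textbf{24}.

\bibitem[Donoho and Jin(2004)]{DJ}
Donoho, D. and Jin, J. (2004) Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, \textbf{32}, 962--994.

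\bibitem[Drton and Plummer(2017)]{DP}
Drton, M. and Plummer, M. (2017) A Bayesian information criterion for singular models (with discussion). \emph{J. R. Statist. Soc. B}, \textbf{79}, 323--380. arXiv:1309.0911.

\bibitem[Ghosal et~al.(2000)]{GGV}
Ghosal, S., Ghosh, J.~K. and van der Vaart, A.~W. (2000) Convergence rates of posterior distributions. \emph{Ann. Statist.}, \textbf{28}, 500--531.

\bibitem[Ingster(1997)]{Ingster}
Ingster, Yu.~I. (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, \textbf{6}, 47--69.

\bibitem[Nobile(2004)]{Nobile}
Nobile, A. (2004) On the posterior distribution of the number of components in a finite mixture. \emph{Ann. Statist.}, \textbf{32}, 2044--2073.

\bibitem[Rousseau and Mengersen(2011)]{RM}
Rousseau, J. and Mengersen, K. (2011) Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{J. R. Statist. Soc. B}, \textbf{73}, 689--710.

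\bibitem[Schwarz(1978)]{Schwarz}
Schwarz, G. (1978) Estimating the dimension of a model. \emph{Ann. Statist.}, \textbf{6}, 461--464.

\bibitem[Wang and Yang(2024)]{WY}
Wang, C. and Yang, Y. (2024) Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746.

\bibitem[Watanabe and Watanabe(2007)]{WW}
Watanabe, K. and Watanabe, S. (2007) Stochastic complexities of general mixture models in variational Bayesian learning. \emph{Neural Networks}, \textbf{20}, 210--219.

\bibitem[Watanabe(2009)]{Watanabe}
Watanabe, S. (2009) \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.

\bibitem[Wong and Shen(1995)]{WS}
Wong, W.~H. and Shen, X. (1995) Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, \textbf{23}, 339--362.

\bibitem[Yamazaki and Kaji(2013)]{YK}
Yamazaki, K. and Kaji, D. (2013) Comparing two Bayes methods based on the free energy functions in Bernoulli mixtures. \emph{Neural Networks}, \textbf{44}, 36--43.

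\end{thebibliography}

\end{document}
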